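# A SHORT PROOF OF STRONG CONVERGENCE FOR SPLIT EQUALITY MINIMIZATION AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Ogbuisi and Okeke stated a strong convergence theorem for an anchored algorithm that solves a split equality minimization and fixed point problem for demicontractive mappings. We give a short proof based on one identity. It needs no preliminary boundedness argument, no division into cases and no auxiliary lemma on real sequences, and it allows unbounded self-adaptive step sizes. The theorem as printed is false, because it lets the proximal and relaxation parameters reach the ends of their admissible intervals too quickly. We keep its hypotheses and add one: the distance of these parameters from the critical endpoints must be of larger order than the next anchoring weight. This includes the usual case of parameters bounded away from the endpoints, and examples show that equal order is not enough.

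*AMS Mathematics Subject Classification* (2010): 47H09; 47J25; 90C25

*Key words and phrases:* split equality problem; demicontractive mapping; proximal map; Halpern iteration; Hilbert spaces

## 1. Introduction

All Hilbert spaces below are real. We write $\rightharpoonup$ for weak convergence, $F(T)$ for the fixed point set of $T$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$.

**Definition 1.1.** A mapping $T:H\to H$ is *demicontractive* with constant $k\in[0,1)$ if $F(T)\ne\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\qquad(x\in H,\ p\in F(T)).\tag{1.1}$$
We call $I-T$ *demiclosed at* $0$ if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Definition 1.2.** For a proper, convex, lower semicontinuous function $g$ on $H$ and $\delta>0$, the point $\operatorname{Prox}_{\delta g}(x)$ is the unique minimizer of $g+\frac1{2\delta}\|\cdot-x\|^2$.

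Let $f$ be convex with $L$-Lipschitz gradient. The proximal gradient method [7] minimizes $f+g$ by applying the maps $\operatorname{Prox}_{\delta_ng}(I-\delta_n\nabla f)$, usually under the condition
$$0<\liminf\delta_n\le\limsup\delta_n<2/L.\tag{1.2}$$

The split feasibility problem of Censor and Elfving [5] asks for $x\in C$ with $Ax\in Q$. Moudafi and Al-Shemas [13] considered the split equality problem of finding $x\in F(T)$ and $y\in F(S)$ with $Ax=By$. Chidume et al. [6] treated it for demicontractive mappings, and Zhao [18] used step sizes that do not involve the norms of $A$ and $B$. Mewomo, Ogbuisi and Okeke [12] added two minimization problems, and sought a point of
$$\Upsilon=\{(x,y)\in F(T)\times F(S):\ x\in\operatorname{argmin}(f_1+g_1),\ y\in\operatorname{argmin}(f_2+g_2),\ Ax=By\}.\tag{1.3}$$
Their algorithm, (3.1) below, performs in turn an anchoring step of Halpern type [8], a gradient step for $Ax=By$, a proximal gradient step and a relaxed fixed point step.

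Their main result [12, Theorem 3.1] asserts strong convergence under conditions (i)–(iii) of Theorem 3.1 below. In that literal form it is false (Example 3.3). The intended statement evidently includes (1.2), which is recalled in [12, (1.8)]. It also needs the relaxation parameters to stay away from their upper bounds, as is used to obtain [12, (3.27), (3.28)]. Our additional condition (iv) is weaker than these two tacit assumptions, so Theorem 3.1 contains the intended result. It also identifies the limit.

The argument in [12] first proves boundedness, then separates two cases in the manner of Maingé [10], and applies a lemma of Xu [17]. The shortest general route we know is the Halpern theorem for strongly quasi-nonexpansive sequences; see Aoyama, Kimura and Kohsaka [2], Aoyama [1, Theorem 5.3], and Khatibzadeh and Mohebbi [9, Theorem 2.3]. The proof in [9] still needs a boundedness step and a subsequence lemma of Saejung and Yotkaew [14]. Moreover, these theorems do not apply directly to the full range of step sizes in (3.1) (Remark 3.2).

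Our proof borrows two ideas. As in [9], we expand the anchoring step by the identity (2.1) and keep the distance to the anchor. We also divide the decrements by the anchoring weight. This is a known way to avoid the two cases, which we recall from the work of Wang and Xu [16]. The product space formulation and the one-step estimates of Section 2 are standard in substance.

The simplification comes from two choices. First, we put the distance to the anchor and the divided decrements into a single nonnegative quantity $E_n$. A bound on $E_n$ along a subsequence then gives both a weak cluster point and its membership in $\Upsilon$. Second, we measure the error just after the gradient step, so that the length of this step never has to be estimated.

## 2. Preliminaries

We use the identity
$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2\tag{2.1}$$
and the following textbook facts [4]. Let $g$ be proper, convex and lower semicontinuous, and let $f$ be convex with $L$-Lipschitz gradient, $L>0$. Then:

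- $\partial g$ is monotone, and $m=\operatorname{Prox}_{\delta g}(x)$ if and only if $(x-m)/\delta\in\partial g(m)$;
- $f+g$ is weakly lower semicontinuous, and $\partial(f+g)=\nabla f+\partial g$;
- $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\frac1L\|\nabla f(x)-\nabla f(y)\|^2$ for all $x,y$ (Baillon and Haddad [3]).

**Lemma 2.1.** *Let $G$ be a bounded linear operator, $Gp=0$, $\epsilon>0$ and $q=s-\gamma G^*Gs$. If $Gs=0$ or $\epsilon<\gamma<2\|Gs\|^2/\|G^*Gs\|^2-\epsilon$, then*
$$\|s-p\|^2-\|q-p\|^2\ge\epsilon^2\|G^*Gs\|^2.$$

*Proof.* We have $\langle G^*Gs,s-p\rangle=\|Gs\|^2$. In particular, $G^*Gs\neq0$ when $Gs\ne0$. The left side equals $\gamma\,(2\|Gs\|^2-\gamma\|G^*Gs\|^2)$, and the bounds on $\gamma$ give the claim. □

**Lemma 2.2.** *Let $f,g$ be as above, let $p$ minimize $\Phi=f+g$, and let $m=\operatorname{Prox}_{\delta g}(q-\delta\nabla f(q))$. Then $D=\|q-p\|^2-\|m-p\|^2$ satisfies*
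$$D\ge\Big(1-\frac{L\delta}2\Big)\|q-m\|^2,\qquad \Phi(m)-\Phi(p)\le\frac D{2\delta}+L\|q-m\|\,\|m-p\|.$$

*Proof.* Note that $D=\|q-m\|^2+2\langle q-m,m-p\rangle$. We have $\xi=(q-m)/\delta-\nabla f(q)\in\partial g(m)$ and $-\nabla f(p)\in\partial g(p)$. With $h=\nabla f(q)-\nabla f(p)$, monotonicity and the Baillon–Haddad inequality give
$$\tfrac1\delta\langle q-m,m-p\rangle\ge\langle h,m-p\rangle\ge\tfrac1L\|h\|^2-\|h\|\,\|q-m\|\ge-\tfrac L4\|q-m\|^2.$$
This proves the first estimate. Since $\xi+\nabla f(m)\in\partial\Phi(m)$,
$$\Phi(m)-\Phi(p)\le\tfrac1\delta\langle q-m,m-p\rangle+\langle\nabla f(m)-\nabla f(q),m-p\rangle,$$
which gives the second. □

**Lemma 2.3.** *If $T$ is demicontractive with constant $k$, then $F(T)$ is closed and convex, and for $p\in F(T)$ and $\zeta\in(0,1)$,*
$$\|x-p\|^2-\|(1-\zeta)x+\zeta Tx-p\|^2\ge\zeta(1-k-\zeta)\|x-Tx\|^2.$$

*Proof.* The estimate is (2.1) combined with (1.1). For fixed $x$, the inequality in (1.1) is affine in $p$. A point $p$ satisfying it for every $x$ is fixed (take $x=p$). So $F(T)$ is an intersection of closed convex sets. □

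## 3. Main Result

**Theorem 3.1.** *Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. Let $T:H_1\to H_1$ and $S:H_2\to H_2$ be demicontractive with constants $k_1,k_2$, with $I-T$ and $I-S$ demiclosed at $0$. For $i=1,2$, let $f_i:H_i\to\mathbb R$ be convex with $L_i$-Lipschitz gradient ($L_i>0$), and let $g_i$ be proper, convex and lower semicontinuous on $H_i$. Put $L=\max\{L_1,L_2\}$ and suppose $\Upsilon\ne\emptyset$. Given $u,x_0\in H_1$ and $v,y_0\in H_2$, define*
$$\begin{cases}
t_n=(1-\alpha_n)x_n+\alpha_nu,\qquad r_n=(1-\alpha_n)y_n+\alpha_nv,\\
u_n=\operatorname{Prox}_{\delta_ng_1}(I-\delta_n\nabla f_1)\big(t_n-\gamma_nA^*(At_n-Br_n)\big),\\
v_n=\operatorname{Prox}_{\delta_ng_2}(I-\delta_n\nabla f_2)\big(r_n+\gamma_nB^*(At_n-Br_n)\big),\\
x_{n+1}=(1-\zeta_n)u_n+\zeta_nTu_n,\qquad y_{n+1}=(1-\psi_n)v_n+\psi_nSv_n.
\end{cases}\tag{3.1}$$
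*Here $\alpha_n\in(0,1)$, $\delta_n>0$ and, for a fixed $\epsilon>0$,*
$$\epsilon<\gamma_n<\frac{2\|At_n-Br_n\|^2}{\|A^*(At_n-Br_n)\|^2+\|B^*(At_n-Br_n)\|^2}-\epsilon$$
*if $At_n\ne Br_n$; otherwise $\gamma_n\ge0$ is arbitrary. Assume that*

(i) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(ii) $\zeta_n\in(a,1-k_1)$ *for some* $a>0$;

(iii) $\psi_n\in(b,1-k_2)$ *for some* $b>0$;

(iv) $\mu_n:=\min\{\delta_n,\ 1-L\delta_n/2,\ 1-k_1-\zeta_n,\ 1-k_2-\psi_n\}$ *is positive for large $n$, and* $\alpha_{n+1}/\mu_n\to0$.

*Then $(x_n,y_n)$ converges strongly to $P_\Upsilon(u,v)$.*

*In particular, this holds under* (i)–(iii) *whenever* (1.2) *holds, $\limsup\zeta_n<1-k_1$ and $\limsup\psi_n<1-k_2$.*

*Proof.* On $H=H_1\times H_2$ define
$$G(x,y)=Ax-By,\quad R(x,y)=(Tx,Sy),\quad f(x,y)=f_1(x)+f_2(y),\quad g(x,y)=g_1(x)+g_2(y),$$
and let $\Phi=f+g$. The set $\Upsilon=\ker G\cap\operatorname{argmin}\Phi\cap F(R)$ is closed and convex. Put $w=(u,v)$, $p=P_\Upsilon w$ and $d=\|w-p\|$. With $z_n=(x_n,y_n)$, $s_n=(t_n,r_n)$ and $m_n=(u_n,v_n)$, the first three lines of (3.1) read
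$$s_n=(1-\alpha_n)z_n+\alpha_nw,\qquad q_n:=s_n-\gamma_nG^*Gs_n,\qquad m_n=\operatorname{Prox}_{\delta_ng}(q_n-\delta_n\nabla f(q_n)).$$

Let $D_n$, $D_n'$, $D_n''$ be the amounts by which $\|\cdot-p\|^2$ decreases in the steps $s_n\to q_n$, $q_n\to m_n$, $m_n\to z_{n+1}$, respectively. Discarding finitely many indices, we may assume $\mu_n>0$ for all $n$. Lemmas 2.1–2.3, the last applied in each coordinate, give
$$D_n\ge\epsilon^2\|G^*Gs_n\|^2,\qquad D_n'\ge\mu_n\|q_n-m_n\|^2,\qquad D_n''\ge\min\{a,b\}\,\mu_n\|m_n-Rm_n\|^2,\tag{3.2}$$
$$\Phi(m_n)-\Phi(p)\le\frac{D_n'}{2\mu_n}+L\|q_n-m_n\|\,\|m_n-p\|.\tag{3.3}$$
Applying (2.1) to $s_{n+1}-p=(1-\alpha_{n+1})(z_{n+1}-p)+\alpha_{n+1}(w-p)$, we obtain the identity
$$\|q_{n+1}-p\|^2=(1-\alpha_{n+1})\|q_n-p\|^2+\alpha_{n+1}(d^2-E_n),\tag{3.4}$$
where
$$E_n=(1-\alpha_{n+1})\|z_{n+1}-w\|^2+\frac{(1-\alpha_{n+1})(D_n'+D_n'')+D_{n+1}}{\alpha_{n+1}}.$$

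We claim that $\ell:=\liminf E_n\ge d^2$. We may assume $\ell<\infty$ and work along a subsequence on which $E_n\to\ell$. All terms of $E_n$ are nonnegative. Hence, along a further subsequence,
$$z_{n+1}\rightharpoonup z\ \text{ with }\ \|z-w\|^2\le\ell,\qquad D_n'+D_n''+D_{n+1}=O(\alpha_{n+1}).$$
By (i), (iv) and (3.2), the quantities $G^*Gs_{n+1}$, $D_n'/\mu_n$, $q_n-m_n$ and $m_n-Rm_n$ tend to $0$. Since $s_{n+1}-z_{n+1}=\alpha_{n+1}(w-z_{n+1})$ and $\|z_{n+1}-m_n\|\le\|Rm_n-m_n\|$, both $s_{n+1}$ and $m_n$ converge weakly to $z$. Therefore:

- $G^*Gz=0$, and so $Gz=0$;
- $Rz=z$, by demiclosedness;
- $\Phi(z)\le\liminf\Phi(m_n)\le\Phi(p)$, by (3.3).

Thus $z\in\Upsilon$, and $d^2\le\|z-w\|^2\le\ell$, as claimed.

Now let $\theta>0$ and choose $N$ such that $d^2-E_n\le\theta$ for all $n\ge N$. Subtracting $\theta$ from (3.4) and iterating gives, for $n>N$,
$$\|q_n-p\|^2-\theta\le\big(\|q_N-p\|^2-\theta\big)\prod_{j=N+1}^n(1-\alpha_j).$$
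The product tends to $0$ by (i). As $\theta$ is arbitrary, $q_n\to p$. Finally, $\|z_{n+1}-p\|\le\|q_n-p\|$ by (3.2), so $z_n\to p$. □

**Remark 3.2.** The proof never uses $q_n-s_n\to0$. In [12] this is deduced from $G^*Gs_n\to0$ just before (3.35), but the steps $\gamma_n$ need not be bounded.

For example, let $\epsilon<1$ and $B=0$, and let $Ae_j=e_j/\sqrt j$ on $\ell^2$ with its standard basis. Take $p=0$ and suppress the second coordinate. At $s=e_j+e_1/j$, $j\ge2$, the admissible interval is $(\epsilon,j+1-\epsilon)$. The choice $\gamma=j$ gives $q=-(1-1/j)e_1$, so
$$\|s\|^2-\|q\|^2=2/j\to0,\qquad\text{while}\qquad\|s-q\|=\sqrt2.$$
So the gradient steps need not be strongly quasi-nonexpansive, as the theorems in [1, 2, 9] require. This is why $E_n$ contains $D_{n+1}$ rather than $D_n$.

**Example 3.3.** Condition (iv) cannot be omitted, and $\alpha_{n+1}=o(\mu_n)$ cannot be weakened to $\alpha_{n+1}=O(\mu_n)$. Let all three spaces be $\mathbb R$, and take
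$$A=B=0,\quad S=I,\quad f_2=g_1=g_2=0,\quad L=1,\quad k_1=k_2=\tfrac12,\quad\psi_n=\tfrac14,$$
with $u=2$, $x_0=1$ and $v=y_0=0$. In each case below, $\Upsilon=\{0\}\times\mathbb R$, conditions (i)–(iii) hold, $\mu_n>0$, and $\alpha_{n+1}/\mu_n$ is bounded.

(a) Let $T=I$, $\zeta_n=\frac14$ and $f_1(x)=x^2/2$, so that $x_{n+1}=(1-\delta_n)t_n$. For $\alpha_n=1/(n+2)$ and $\delta_n=1/(n+3)$ we get $x_n=1$ for all $n$. The limit is not a solution.

For the other two cases we use oscillating weights, in the spirit of Suzuki [15]. Put $h_j=1/(j+3)$ and
$$\alpha_{2j}=2h_j,\qquad\alpha_{2j+1}=\frac{h_j}{6+2h_j},\qquad\rho_{2j}=\frac{1+h_j}{1+2h_j},\qquad\rho_{2j+1}=\frac2{2+h_j}.$$
Then $\alpha_{n+1}\le6(1-\rho_n)$. The recursion $x_{n+1}=-\rho_nt_n$ gives, by induction,
$$x_{2j}=1,\qquad t_{2j}=1+2h_j,\qquad x_{2j+1}=-(1+h_j),\qquad t_{2j+1}=-(1+h_j/2),$$
so $\{x_n\}$ does not converge. This recursion arises from (3.1) in both of the following ways.

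(b) Take $T$, $\zeta_n$, $f_1$ as in (a), and $\delta_n=1+\rho_n$. Here $\mu_n=(1-\rho_n)/2$.

(c) Take $f_1=0$, $\delta_n=1$, $T=-3I$ and $\zeta_n=(1+\rho_n)/4$. Here $T$ satisfies (1.1) with $k=\frac12$, and $\mu_n=(1-\rho_n)/4$. In this case even (1.2) holds.

Exchanging the two variables in (c) gives the corresponding example for $\psi_n$.

Recall that $T$ is *$k$-strictly pseudocontractive*, $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$ for all $x,y$. The case $k=0$ is that of nonexpansive mappings.

**Corollary 3.4.** *Let $T$ and $S$ be $k_1$- and $k_2$-strictly pseudocontractive. Keep the remaining hypotheses of Theorem 3.1, including $\Upsilon\neq\emptyset$ and* (i)–(iv)*, but do not assume demiclosedness. Then $(x_n,y_n)\to P_\Upsilon(u,v)$ strongly.*

*Proof.* A $k$-strictly pseudocontractive mapping $T$ with a fixed point satisfies (1.1), and $I-T$ is demiclosed at $0$ by [11, Proposition 2.1]. □

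### 3.1. Application to split equality monotone inclusions

For $i=1,2$, let $M_i$ be maximal monotone on $H_i$, and let $C_i:H_i\to H_i$ be $\beta_i$-inverse strongly monotone. For $0<\sigma\le2\min\{\beta_1,\beta_2\}$, the mappings
$$T=(I+\sigma M_1)^{-1}(I-\sigma C_1),\qquad S=(I+\sigma M_2)^{-1}(I-\sigma C_2)$$
are nonexpansive, and their fixed points are the zeros of $C_1+M_1$ and $C_2+M_2$, respectively [4]. Suppose that some pair $(x,y)$ satisfies
$$0\in C_1x+M_1x,\qquad0\in C_2y+M_2y,\qquad Ax=By,$$
with $x$ minimizing $f_1+g_1$ and $y$ minimizing $f_2+g_2$. Under the remaining hypotheses of Theorem 3.1 with $k_1=k_2=0$, Corollary 3.4 shows that (3.1) converges strongly to the pair of this kind nearest to $(u,v)$.
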